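# Overlapping Treatment Windows Lower the Low-Degree Threshold for Tensor Completion in Randomized Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

When an outcome depends on the last $k$ treatments, the potential outcomes of $N$ subjects at $T$ times form an $N\times T\times K$ tensor with $K=2^k$. Successive treatment windows overlap, and existing theory treats the resulting dependence as a nuisance. We show that it is a computational resource. Consider a trial with fair-coin treatments, standard Gaussian errors, entries of size $\theta\le1$, and $K\ge T$. Suppress logarithmic factors and suppose $\theta^2T\gg1$. If regimes were drawn independently, low-degree tests could not detect a rank-one sign tensor with $N\ll\theta^{-4}K/T$. With overlapping windows, we recover the tensor in polynomial time once $N\gg\theta^{-2}K/T+\theta^{-4}\sqrt{K/T}$. This holds at any fixed Tucker rank, given bounded factors, time factors bounded away from zero, and a nondegeneracy condition. The first term is necessary for every estimator, and we prove a low-degree lower bound matching the second. The algorithm therefore reaches the information-theoretic threshold whenever $K/T\ge\theta^{-4}$.

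## 1 Introduction

History-restricted marginal structural models describe how an outcome responds to a window of recent treatments (Neugebauer et al., 2007). Mandal and Parkes (2019) and Gao et al. (2025) arrange the mean potential outcomes in a low-rank tensor indexed by subject, time and regime, and estimate it by weighted tensor completion. Gao et al. bound the error of the global minimizer and leave the performance of efficient algorithms open. Their bound also does not improve on the zero estimator when regimes outnumber time points. That case is natural, since $K$ is exponential in $k$, and their own application has $T=20$ and $K=64$. We ask how far an efficient estimator can go when $K\ge T$.

The literature on uniform sampling suggests an answer. With $m$ observations of a $d_1\times d_2\times d_3$ tensor, entries of size $\theta$ and unit noise, standard polynomial-time guarantees require $\theta^2m\gtrsim\sqrt{d_1d_2d_3}$ (Cai et al., 2021; Xia et al., 2021). Such a requirement is believed to be unavoidable (Barak and Moitra, 2016). For $m=NT$ it reads $N\gtrsim\theta^{-4}K/T$.

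Regimes in a trial are not independent, because each window is a shift of the previous one. Mandal and Parkes (2019) and Gao et al. (2025) control this dependence by mixing assumptions, and the latter split time into residue classes modulo $k$. We exploit it instead. The product of two consecutive outcomes, averaged over subjects, no longer involves the individual subject factors. Under independent sampling this product is indexed by one of $K^2$ pairs of regimes. In a trial only $2K$ pairs can occur, so far fewer observations are needed.

The closest earlier idea is the wedge sampling of Luo et al. (2026), who also multiply paired entries to obtain a spectral initialization. They choose to sample pairs on a common fiber, much as Zhang (2019) chooses a cross-shaped pattern. Our pairs are forced by the trial and generally differ in both time and regime. They reveal only products of neighboring time factors, which must then be chained together. Our final step reduces the tensor to matrices using rough knowledge of one mode. This idea appears in Yu and Xi (2022) and Li and Ng (2026), where that knowledge is supplied as side information.

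We make three contributions: 1) we give a polynomial-time estimator whose computational requirement is $N\gtrsim\theta^{-4}\sqrt{K/T}$, up to logarithms, for fair-coin trials satisfying Assumption 1 below; 2) we prove a matching low-degree lower bound, which also shows that longer runs of outcomes give low-degree tests no further polynomial gain; and 3) we show that the barrier returns to $\theta^{-4}K/T$ when the overlap is removed. The lower bounds are unconditional for low-degree tests. They extend to all polynomial-time estimators only under the low-degree hypothesis (Hopkins, 2018; Kunisky et al., 2019).

Section 2 describes the trial, Section 3 the estimator, and Section 4 the guarantees. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Randomized trials with sequential treatments

### 2.1 Notation and designs

Let $A_{i,t}$, for $1\le i\le N$ and $2-k\le t\le T$, be independent fair bits. The regime at the *cell* $(i,t)$ is $l_{it}=A_{i,(t-k+1):t}\in\{0,1\}^k$. We observe the regimes and
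$$
Y_{it}=\mathcal Y^*_{i,t,l_{it}}+\varepsilon_{it},\tag{1}
$$
where the errors are independent $\mathcal N(0,1)$ variables, independent of the treatments. This is the model of Gao et al. (2025) with propensities $1/2$, Gaussian errors and no covariates. We call it the *sliding design*.

For comparison, the *fresh design* uses (1) with independent uniform $l_{it}$. Both designs reveal one entry per cell, and each entry is revealed with probability $1/K$. They differ only in the overlap.

Throughout, $h=K/T$, $L=\log(NTK)$, and $\theta\in(0,1]$ is the signal size. The loss is
$$
\mathrm{Err}(\widehat{\mathcal Y})=\frac{\|\widehat{\mathcal Y}-\mathcal Y^*\|_F^2}{\theta^2NTK}.
$$
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $e_j$ for a coordinate vector.

### 2.2 Low-degree tests

Let $\mathbb P_1$ be the law of the data under the *sign prior*, in which $\mathcal Y^*_{i,t,l}=\theta u_iv_tw_l$ with independent uniform signs $u_i,v_t,w_l$. Under $\mathbb P_0$, the regimes have the same law, but the mean of each $Y_{it}$ is $\theta$ times a new independent sign.

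Let $\mathcal F_D$ be the span of the functions
$$
g\cdot\prod_{c\in\alpha}\operatorname{sign}(Y_c),\qquad |\alpha|\le D,
$$
where $\alpha$ is a set of cells and $g$ is any square-integrable function of all regimes and all absolute outcomes. This class contains every polynomial of degree $D$ in the outcomes, with coefficients depending arbitrarily on the treatments. Define $\mathrm{Adv}_D$ as the smallest number such that
$$
|\mathbb E_1f-\mathbb E_0f|\le \mathrm{Adv}_D\sqrt{\mathrm{var}_0(f)}\qquad\text{for all }f\in\mathcal F_D.
$$

## 3 Tensor completion from consecutive outcomes

### 3.1 Model formulation

Write the Tucker model as
$$
\mathcal Y^*_{i,t,l}=\theta\,u_i^\top G_lv_t,\qquad G_l=\sum_{j=1}^{r_3}w_{l,j}\,\mathcal G_{:,:,j},\tag{2}
$$
with $u_i\in\mathbb R^{r_1}$, $v_t\in\mathbb R^{r_2}$ and $w_l\in\mathbb R^{r_3}$. For a word $a\in\{0,1\}^{k+1}$, let $a^-$ and $a^+$ be its first and last $k$ letters. Put $R=r_2^2$ and $\Sigma=N^{-1}\sum_iu_iu_i^\top$, and define vectors in $\mathbb R^R$ by
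$$
z_t=\mathrm{vec}(v_tv_{t+1}^\top),\qquad b_a=\mathrm{vec}(G_{a^-}^\top\Sigma\,G_{a^+}).
$$
The method rests on the identity
$$
\frac1N\sum_{i=1}^N\mathbb E\{Y_{it}Y_{i,t+1}\mid A_{i,(t-k+1):(t+1)}=a\}=\theta^2\langle z_t,b_a\rangle .\tag{3}
$$
The right side is a low-rank matrix with $T-1$ rows and only $2K$ columns.

**Assumption 1.** Model (2) holds, and for a constant $\mu\ge2$:

(a) $\|u_i\|\le\mu$, $\|G_l\|\le\mu$ and $\mu^{-1}\le\|v_t\|\le\mu$ for all $i,t,l$;

(b) $T^{-1}\sum_{t<T}z_tz_t^\top\succeq\mu^{-1}I$ and $(2K)^{-1}\sum_ab_ab_a^\top\succeq\mu^{-1}I$.

Part (a) bounds the factors and ensures that no time point is silent. Part (b) says that the matrix in (3) has rank $R$ and is well conditioned.

**Example 1.** For $T\ge2$, every tensor drawn from the sign prior satisfies Assumption 1 with $\mu=2$.

For higher ranks with $r_2\le r_3$, draw $u_i,v_t,w_l$ independently and uniformly from spheres of radii $\sqrt{r_1},\sqrt{r_2},\sqrt{r_3}$. As $N,T,K$ grow, $\Sigma\to I$ in probability. After replacing $\Sigma$ by $I$, each summand in (b) is independent of all but a bounded number of the others. By Chebyshev's inequality, the two averages converge in probability to $I$ and to
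$$
\sum_{j,j'}\mathrm{vec}(\mathcal G_{:,:,j}^\top\mathcal G_{:,:,j'})\,\mathrm{vec}(\mathcal G_{:,:,j}^\top\mathcal G_{:,:,j'})^\top .
$$
The determinant of this matrix is a polynomial in the core, and it is nonzero when $\mathcal G_{:,:,j}=e_1e_j^\top$ for $j\le r_2$. So for almost every fixed core, Assumption 1 holds for some $\mu$ with probability tending to one.

### 3.2 Algorithm details

The algorithm is given $\theta$, $\mu$ and the ranks. It uses constants $C_*$, $\eta$ and $m_0$, which depend only on $\mu$ and the ranks and are fixed in the proof.

**Algorithm 1.** Assign subjects independently and uniformly to four folds $I_1,\dots,I_4$. The steps below estimate the entries for $I_4$. Rotate the folds to obtain the rest.

1. *Estimate neighboring products.* For $j=1,2,3$, form the $(T-1)\times2K$ matrix
$$
B_j(t,a)=\sum_{i\in I_j}Y_{it}Y_{i,t+1}\,\mathbf 1\{A_{i,(t-k+1):(t+1)}=a\}.
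$$
Let $Q$ hold the top $R$ right singular vectors of $B_2B_1^\top$, with every row of norm above $2\mu^3/\sqrt T$ set to zero. With $\lambda^2=\theta^4N^2/h$, let $\phi_t^\top$ be row $t$ of $\sqrt T\lambda^{-2}B_3B_1^\top Q$.

2. *Chain them along time.* Take an $\eta$-net of $\{H\in\mathbb R^{R\times R}:\|H\|\le C_*\}$. For each $H$ in the net, reshape $H\phi_t$ into an $r_2\times r_2$ matrix $\widehat Z_t$. For each start $s_1\in\{\pm e_1,\dots,\pm e_{r_2}\}$, iterate
$$
s_{t+1}=\widehat Z_t^\top s_t/\|\widehat Z_t^\top s_t\|,
$$
using $e_1$ if the denominator vanishes. Each choice gives a $T\times r_2$ matrix with rows $s_t^\top$. Place all of these side by side in a matrix $S$, which has a constant number of columns.

3. *Complete the tensor.* Let $\widetilde Y_t=K\sum_{i\in I_4}Y_{it}e_ie_{l_{it}}^\top$. Split time into $m_0$ intervals of length at most $\lceil T/m_0\rceil$. For each interval $J$, let $J'$ be the set of times at distance at least $k$ from $J$, and put $W_j=\sum_{t\in J'}S_{tj}\widetilde Y_t$. Let $P_1$ project onto the top $r_1$ left singular vectors of $[W_1,W_2,\dots]$. Let $P_3$ project onto the top $r_3$ left singular vectors of $[W_1^\top,W_2^\top,\dots]$. For $t\in J$, output $P_1\widetilde Y_tP_3$ with entries clipped to $[-\mu^3,\mu^3]$.

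For fixed $\mu$ and ranks, the running time is polynomial in $N$, $T$ and $K$.

## 4 Statistical and computational guarantees

We begin with the upper bound.

**Theorem 1.** *Consider the sliding design under Assumption 1. There is a constant $C$, depending only on $\mu$ and the ranks, such that if $Ck\le T\le K\le NT$ and*
$$
N\ge CL^C\,\theta^{-4}\sqrt{K/T},\tag{4}
$$
*then Algorithm 1 satisfies*
$$
\mathbb E\,\mathrm{Err}(\widehat{\mathcal Y})\le CL^C\,\frac{N+K}{\theta^2NT}.
$$

Up to logarithms, the bound is the number of parameters divided by the total signal in the data. Consistency thus follows from (4) together with $\theta^2T\gg1$ and $N\gg\theta^{-2}h$, each with a polylogarithmic margin. The last two requirements are information-theoretic.

**Proposition 1.** *Under the sign prior and either design, every estimator satisfies*
$$
\mathbb E\,\mathrm{Err}(\widehat{\mathcal Y})\ge1-2\theta^2\min(T,N/h).
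$$
*Conversely, exhaustive maximum likelihood over sign tensors has $\mathbb E\,\mathrm{Err}\to0$ if $\theta^2NT/\{k(N+T+K)\}\to\infty$.*

Our main lower bound accounts for (4).

**Theorem 2.** *Suppose $K\le NT$, and set*
$$
\omega^2=\frac{\theta^4N}{\min(h,\sqrt h)}\ \text{ for the sliding design},\qquad \omega^2=\frac{\theta^4N}{h}\ \text{ for the fresh design}.
$$
*For every $D\ge1$ with $4kD^4\omega\le1$, we have $\mathrm{Adv}_D^2\le4kD^4\omega$.*

If $N$ is below the relevant threshold by a power of $NTK$, then tests fail even at a degree that is a small power of $NTK$. The next result connects testing to estimation.

**Proposition 2.** *Fix $c>0$ and either design. Suppose $N\to\infty$, $T/k\to\infty$ and $\theta^2T\ge1$. If an estimator has $\mathbb E\,\mathrm{Err}\le1-c$ under the sign prior, then there is a test on $2N$ subjects with*
$$
\mathbb P_1(\text{reject})-\mathbb P_0(\text{reject})\ge c/4-o(1).
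$$
*The test uses one call to the estimator and polynomial additional time.*

The low-degree hypothesis for our pair $(\mathbb P_0,\mathbb P_1)$ asserts that every polynomial-time test has vanishing advantage if $\mathrm{Adv}_D\to0$ for $D$ a fixed positive power of $NTK$. It is unproved, and general versions have counterexamples (Holmgren and Wein, 2021). Under it, Theorem 2 and Proposition 2 rule out nontrivial efficient estimation a polynomial factor below the stated thresholds.

For $K\ge T$ and $\theta^2T\gg1$, the thresholds in $N$ under the sign prior are as follows, up to logarithms.

| | Fresh design | Sliding design |
|---|---|---|
| Information-theoretic threshold | $\theta^{-2}K/T$ | $\theta^{-2}K/T$ |
| Low-degree tests fail below | $\theta^{-4}K/T$ | $\theta^{-4}\sqrt{K/T}$ |
| Algorithm 1 succeeds above | not applicable | the larger of the two |

**Example 2.** Let $N=T=n$, $K\asymp n^\kappa$ with $1<\kappa<2$, and $\theta^2=n^{-\beta}$. Under the sign prior, both designs have information-theoretic boundary $\beta=2-\kappa$. In the fresh design, low-degree tests already fail for $\beta>(2-\kappa)/2$. In the sliding design, Algorithm 1 is consistent for
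$$
\beta<\min\{2-\kappa,\ (3-\kappa)/4\},
$$
and low-degree tests fail for $\beta>(3-\kappa)/4$. Overlap therefore narrows the gap for every $\kappa$ and closes it for $\kappa\ge5/3$.

**Remark 1 (Comparison with the global minimizer).** In this trial, the quantity $p_{\min}$ in Theorem 1 of Gao et al. (2025) is at most $1/K$. In our normalization, their bound for sign tensors is then at least of order $K/T\ge1$. Theorem 1 gives vanishing error in polynomial time for $K$ almost as large as $\min(\theta^2NT,\theta^8N^2T)$, provided $\theta^2T$ is large.

**Remark 2 (Silent time points).** Some condition like the lower bound on $\|v_t\|$ is needed. Suppose $v_t$ is a sign at multiples of $k$ and zero elsewhere, so that its coherence is $O(k)$. The informative outcomes then form a fresh design with $\lfloor T/k\rfloor$ time points, and the larger barrier in Theorem 2 applies.

## 5 Discussion

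Reweighting a study to imitate independent sampling can hide useful structure. In the trial studied here, the overlap between windows replaces $K/T$ by its square root in the computational threshold, and low-degree tests can do no better.

Our results are limited to fair-coin assignment and Gaussian errors, and the gain over independent sampling is polynomial only when the signal is polynomially weak. Assumption 1(b) excludes some higher-rank tensors, including those with slowly varying time factors. The net in Step 2 is exponentially large in a power of the rank, so Algorithm 1 is meant to locate the threshold rather than to serve in practice. It would be useful to know whether gradient methods can realize the same gain, and how the threshold changes under confounded assignment.

## Appendix: Proofs

### A1 Proof of Theorem 1

Constants $c,C$ depend only on $\mu$ and the ranks. In this proof, $x\lesssim y$ means $x\le CL^Cy$. The constant in the theorem is chosen last.

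The output is clipped, so events of probability $O\{(NTK)^{-2}\}$ contribute negligibly to the risk. We may therefore replace each error by $\varepsilon_{it}\mathbf 1\{|\varepsilon_{it}|\le3\sqrt L\}$. The errors stay independent and centered, and now $|Y_{it}|\lesssim1$.

**Lemma A1.** *Let $\xi_{it}$ be random matrices of a common size, with dimensions at most $2NTK$. Suppose $\xi_{it}$ depends only on $A_{i,(t-k+1):(t+1)}$, $\varepsilon_{it}$ and $\varepsilon_{i,t+1}$. If $\|\xi_{it}\|\le x$, and both $\|\sum\mathbb E\xi_{it}\xi_{it}^\top\|$ and $\|\sum\mathbb E\xi_{it}^\top\xi_{it}\|$ are at most $y^2$, then*
$$
\Big\|\sum(\xi_{it}-\mathbb E\xi_{it})\Big\|\lesssim x+y
$$
*with probability at least $1-(NTK)^{-4}$.*

*Proof.* We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). Consider independent centered $d_1\times d_2$ matrices of norm at most $x'$, with both summed second moments of norm at most $y^2$. Their sum exceeds $s$ in norm with probability at most $(d_1+d_2)\exp\{-s^2/(2y^2+2x's/3)\}$.

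Our summands are independent within each residue class of $t$ modulo $k+1$. Centering at most doubles $x$ and does not increase the second moments. Apply the inequality to each of the $k+1\lesssim1$ classes. ∎

We use the lemma $O(T+K)$ times and discard the failure events.

#### Step 1: estimating each $z_t$

Put $\nu=NT/K$ and $\gamma=\theta^4N/\sqrt h$. Then $1\le\nu\le N$, $1\le\gamma\le N$ and $\lambda^2=\gamma\sqrt{N\nu}$. Hence
$$
\nu\le\lambda^2/\gamma,\qquad \sqrt\nu\,(\lambda+\sqrt N)\le2\lambda^2/\sqrt\gamma .\tag{A1}
$$
By (4), any quantity that is $\lesssim\gamma^{-1/2}$ can be made smaller than a prescribed constant.

Let $\Sigma_j=(4/N)\sum_{i\in I_j}u_iu_i^\top$. Hoeffding's inequality gives $\|\Sigma_j-\Sigma\|\lesssim N^{-1/2}\le\gamma^{-1/2}$ outside a negligible event. Condition on such folds. Define $b_a^{(j)}$ like $b_a$, with $\Sigma_j$ in place of $\Sigma$, and let $Z$ have rows $z_t^\top$.

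Write $B_j=M_j+E_j$ with $M_j=\mathbb EB_j$. As in (3),
$$
M_j(t,a)=\frac{\theta^2N}{8K}\langle z_t,b^{(j)}_a\rangle .
$$
Thus $\|M_j\|\le C\lambda$, and
$$
M_jM_1^\top=\frac{\lambda^2}{32T}Z\Lambda_jZ^\top,\qquad\Lambda_j=\frac1{2K}\sum_ab_a^{(j)}b_a^{(1)\top}.\tag{A2}
$$
By Assumption 1, all $R$ singular values of $\Lambda_j$ and of $Z/\sqrt T$ lie in $[c,C]$.

Let $F$ be independent of fold $j$, with $2K$ rows and at most $T$ columns. Lemma A1, applied conditionally on $F$, gives
$$
\|E_j\|\lesssim\sqrt N,\qquad\|E_jF\|\lesssim\sqrt\nu\,\|F\|,\qquad\|E_jF\|_{2,\infty}\lesssim\sqrt{N/K}\,\|F\|_F+\|F\|_{2,\infty}.\tag{A3}
$$
To check these, note that the word $a$ at each cell is uniform on $2K$ values.

- For the first bound, the summands are $Y_{it}Y_{i,t+1}e_te_a^\top$. The two summed second moments are $\lesssim N$ and $\lesssim\nu$.
- For the second, multiply the summands by $F$. The second moments are $\lesssim(N/K)\|F\|_F^2\le\nu\|F\|^2$ and $\lesssim\nu\|F\|^2$, and each summand has norm $\lesssim\|F\|$.
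- For the third, fix $t$ and sum over $i$ only. The second moments are $\lesssim(N/K)\|F\|_F^2$, and each summand has norm $\lesssim\|F\|_{2,\infty}$.

In particular, $\|B_1\|\lesssim\lambda+\sqrt N$. By (A1) and (A3),
$$
\|B_2B_1^\top-M_2M_1^\top\|\le\|E_2B_1^\top\|+\|E_1M_2^\top\|\lesssim\lambda^2\gamma^{-1/2}.
$$
Wedin's (1972) theorem implies the following. If a rank-$R$ matrix is perturbed by at most $\epsilon\le1/2$ times its smallest nonzero singular value, then the new top $R$ right singular vectors lie within $C\epsilon$, in Frobenius norm, of some orthonormal basis of the original row space.

So before trimming, $\|Q-Q^*\|_F\lesssim\gamma^{-1/2}$ for an orthonormal basis $Q^*$ of the column space of $Z$. The rows of $Q^*$ have norm at most $\mu^3/\sqrt T$. Trimming therefore does not increase this distance, and it preserves $\|Q\|\le1$.

Now take $F=B_1^\top Q$, which is independent of fold 3. We have $\|F\|_F\lesssim\lambda+\sqrt N$. By Lemma A1, each word occurs at $\lesssim\nu$ cells, so $\|F\|_{2,\infty}\lesssim\nu/\sqrt T$. Then (A1) and (A3) yield
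$$
\|\sqrt T\lambda^{-2}E_3F\|_{2,\infty}\lesssim\lambda^{-2}\{\sqrt\nu(\lambda+\sqrt N)+\nu\}\lesssim\gamma^{-1/2}.\tag{A4}
$$

The columns of $M_3$ lie in the column space of $Z$, so $\sqrt T\lambda^{-2}M_3F=Z\Psi$ for an $R\times R$ matrix $\Psi$. By (A2),
$$
\sqrt T\lambda^{-2}M_3M_1^\top Q^*=Z\Psi^*,\qquad\Psi^*=\frac{\Lambda_3Z^\top Q^*}{32\sqrt T},
$$
and the singular values of $\Psi^*$ lie in $[c,C]$. Moreover,
$$
\|\Psi-\Psi^*\|\le C\lambda^{-2}\big(\|E_1M_3^\top\|+\|M_3M_1^\top\|\,\|Q-Q^*\|\big)\lesssim\gamma^{-1/2}.
$$
Hence $\|\Psi\|\le C$ and $\|\Psi^{-1}\|\le C_*$, which fixes $C_*$. With (A4), this gives
$$
\max_t\|\phi_t\|\le C,\qquad\max_t\|\Psi^{-\top}\phi_t-z_t\|\lesssim\gamma^{-1/2}.\tag{A5}
$$

#### Step 2: errors do not accumulate along the chain

By (A5), some $H$ in the net has $\|\widehat Z_t-v_tv_{t+1}^\top\|\le C\eta$ for all $t<T$. Write $\bar v_t=v_t/\|v_t\|$. One of the starts has $\langle s_1,\bar v_1\rangle\ge r_2^{-1/2}$.

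Suppose $\langle s_t,\bar v_t\rangle\ge1/(2\sqrt{r_2})$. Then $\widehat Z_t^\top s_t$ lies within $C\eta$ of $\langle s_t,v_t\rangle v_{t+1}$. The latter is a positive multiple of $\bar v_{t+1}$ with norm at least $1/(2\mu^2\sqrt{r_2})$. After normalization,
$$
\|s_{t+1}-\bar v_{t+1}\|\le C'\eta,
$$
where $C'$ does not depend on $t$. For small $\eta$ this restores the hypothesis at $t+1$, so the bound holds along the whole chain.

Applying Assumption 1(b) to rank-one matrices gives $T^{-1}\sum_tv_tv_t^\top\succeq\mu^{-3}I$. Therefore $T^{-1}\sum_t\bar v_tv_t^\top\succeq\mu^{-4}I$. The matrix $T^{-1}\sum_ts_tv_t^\top$ differs from this one by at most $\mu(C'\eta+2/T)$.

Fix $\eta$ small enough, and let $V$ have rows $v_t^\top$. Since this chain is one block of $S$,
$$
\|S^\top Vx\|\ge cT\|x\|\qquad\text{for all }x\in\mathbb R^{r_2}.\tag{A6}
$$

#### Step 3: the final error

Condition on folds 1 to 3, and hence on $S$. The rows of $S$ and $V$ are bounded, and $J'$ omits at most $T/m_0+2k+1$ times. Choose $m_0$ large and use $T\ge Ck$. Then (A6) holds, with $c/2$, for the restrictions $S_{J'}$ and $V_{J'}$.

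Let $X_t=\mathbb E\widetilde Y_t$, the true slice on $I_4$. The summands of $W_j$ have norm $\lesssim K$, and their summed second moments are $\lesssim K^2T$ and $\lesssim NTK$. So $W=[W_1,W_2,\dots]$ satisfies
$$
\|W-\mathbb EW\|^2\lesssim KT(N+K).
$$
Since $\mathbb EW$ has rank at most $r_1$, we have $\|(I-P_1)W\|\le\|W-\mathbb EW\|$. It follows that
$$
\|(I-P_1)\mathbb EW\|_F^2\le4r_1\|W-\mathbb EW\|^2\lesssim KT(N+K).
$$

For fixed $(i,l)$, the sequence $t\mapsto\{(I-P_1)X_t\}_{il}$ equals $Vx$ for some $x$. The corresponding entries of $(I-P_1)\mathbb EW$ form the vector $S_{J'}^\top V_{J'}x$. By the restricted form of (A6),
$$
\|Vx\|^2\le\mu^2T\|x\|^2\le CT^{-1}\|S_{J'}^\top V_{J'}x\|^2.
$$
Sum over $(i,l)$, and argue in the same way for $P_3$. This gives
$$
\sum_t\|(I-P_1)X_t\|_F^2+\sum_t\|X_t(I-P_3)\|_F^2\lesssim K(N+K).\tag{A7}
$$

For $t\in J$, the window at $t$ is disjoint from all windows in $J'$. Thus $\widetilde Y_t$ is independent of $(P_1,P_3)$. Given these projections, independence across subjects yields
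$$
\mathbb E\|P_1(\widetilde Y_t-X_t)P_3\|_F^2\lesssim K^2\sum_i\|P_1e_i\|^2\cdot\frac1K\sum_l\|P_3e_l\|^2\le Kr_1r_3.\tag{A8}
$$
Finally,
$$
P_1\widetilde Y_tP_3-X_t=P_1(\widetilde Y_t-X_t)P_3-(I-P_1)X_t-P_1X_t(I-P_3).
$$
Sum (A7) and (A8) over the intervals, times and folds. Clipping cannot increase the error, so
$$
\mathbb E\|\widehat{\mathcal Y}-\mathcal Y^*\|_F^2\lesssim K(N+K+T).
$$
Since $T\le K$, the theorem follows. ∎

### A2 Proof of Theorem 2

#### Step 1: reduction to counting

Call a set $\alpha$ of cells *balanced* if every subject, every time and every regime occurs in it an even number of times. Write $\zeta_c=\operatorname{sign}(Y_c)$ and $\tau_c=\tanh(\theta|Y_c|)$.

Under both laws, the $|Y_c|$ are independent copies of $|\theta+\varepsilon|$, independent of the regimes and the factors. Given the regimes and absolute outcomes, the $\zeta_c$ are independent uniform signs under $\mathbb P_0$. Under $\mathbb P_1$, given the factors as well, they are independent with means $\tau_{it}u_iv_tw_{l_{it}}$.

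Take $f=\sum_{|\alpha|\le D}g_\alpha\prod_{c\in\alpha}\zeta_c$. Averaging over the factors gives
$$
\mathbb E_1f-\mathbb E_0f=\sum_{\alpha\ne\emptyset}\mathbb E\Big[g_\alpha\,\mathbf 1\{\alpha\text{ balanced}\}\prod_{c\in\alpha}\tau_c\Big],\qquad\mathrm{var}_0(f)\ge\sum_{\alpha\neq\emptyset}\mathbb Eg_\alpha^2 .
$$
Also $\mathbb E\tau_c^2\le\theta^2(1+\theta^2)\le2\theta^2$. By the Cauchy–Schwarz inequality,
$$
\mathrm{Adv}_D^2\le\sum_{m=1}^D(2\theta^2)^m\sum_{|\alpha|=m}\mathbb P(\alpha\text{ balanced}).\tag{A9}
$$

#### Step 2: counting subjects and times

Consider the sliding design. Take an ordered list of $m$ distinct cells in which every subject and every time occurs an even number of times.

Join two cells if their times differ by less than $k$, and call the components *clusters*. Next, join two cells only if they also have the same subject, and call these components *runs*. Let $p$ be the number of one-cell runs and $q$ the number of longer runs, so $p+2q\le m$.

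Each subject in the list owns either a longer run or at least two one-cell runs. So there are at most $p/2+q$ subjects.

Each run lies in one cluster. Every cell shares its time with a cell of another subject, so each cluster contains at least two runs. So there are at most $(p+q)/2$ clusters.

The *shape* of the list consists of its partition by subject, its partition into clusters, and the offset of each time from the earliest time in its cluster. Offsets are less than $km$, so there are at most $(km^3)^m$ shapes. A shape determines $p$ and $q$. A list is determined by its shape, its subjects, and one time per cluster. Hence each shape arises from at most
$$
N^{p/2+q}\,T^{(p+q)/2}\tag{A10}
$$
lists.

#### Step 3: matching the regimes

If the list is balanced, its cells have a perfect matching in which matched cells have equal regimes. Fix one of the at most $m^m$ matchings. It induces a graph on the runs, possibly with loops. Different runs use disjoint sets of treatments and are therefore independent.

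Consider a component with $j\ge2$ runs, and expose them along a spanning tree. Each new run must have a specified window equal to one already exposed, which has conditional probability $1/K$. The component therefore has probability at most $K^{-(j-1)}\le K^{-j/2}$.

A component with one run forces $l_{it}=l_{it'}$ for some $t<t'$. Expose the treatments in time order. Each of the $k$ letters of the later window must equal a specified earlier letter. This has probability $1/K\le K^{-1/2}$, even if the two windows overlap.

Multiplying over components, the matching succeeds with probability at most $K^{-(p+q)/2}$. Together with (A10),
$$
\sum_{|\alpha|=m}\mathbb P(\alpha\text{ balanced})\le(km^4)^m\max_{p+2q\le m}\Big(\frac Nh\Big)^{p/2}\Big(\frac N{\sqrt h}\Big)^q\le(km^4)^m\Big\{\frac N{\min(h,\sqrt h)}\Big\}^{m/2}.
$$
The last step uses $N/h\ge1$.

In the fresh design, treat every cell as its own run and let clusters consist of cells with equal times. The same argument applies with $p=m$ and $q=0$, and gives $(km^4)^m(N/h)^{m/2}$.

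In either case, (A9) is at most $\sum_{m\ge1}(2kD^4\omega)^m\le4kD^4\omega$. ∎

### A3 Proof of Proposition 1

Suppose a uniform sign is observed in Gaussian noise with total squared signal $g$. Its minimum mean squared error is
$$
1-\mathbb E\tanh^2(g+\sqrt g\,\varepsilon)\ge1-\min(1,g+g^2)\ge1-2g .
$$
To bound the error at the entry $(i,t,l)$, reveal every factor except $u_i$, which leaves $g=\theta^2T$. Alternatively, reveal every factor except $w_l$. Then $g$ is $\theta^2$ times the number of cells with regime $l$, and $\mathbb Eg=\theta^2N/h$. This proves the lower bound.

For the converse, fix a sign tensor that differs from the truth in a fraction $d$ of the entries. Let $M$ be the number of observed entries at which they differ. Given the regimes, its likelihood reaches that of the truth with probability at most $e^{-\theta^2M/2}$.

We have $\mathbb EM=dNT$. Some residue class of times modulo $k$ contributes at least $dNT/k$ to this mean, and its cells have independent regimes. Since $1-e^{-\theta^2/2}\ge\theta^2/3$,
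$$
\mathbb Ee^{-\theta^2M/2}\le\exp\{-\theta^2dNT/(3k)\}.
$$
A union bound over at most $2^{N+T+K}$ sign tensors shows that the maximum likelihood estimate has $d\to0$ in probability. Its loss is $4d\le4$, so the expected loss also vanishes. ∎

### A4 Proof of Proposition 2

Run the estimator on the first $N$ subjects, divide by $\theta$, and clip to $[-1,1]$. Let $g(t,l)$ be the resulting slice for a uniformly chosen subject. Under $\mathbb P_1$, define
$$
\chi_t=\frac1K\sum_lg(t,l)v_tw_l,\qquad\chi=\frac1T\sum_t\chi_t .
$$
Expanding the squared error gives $\mathbb E|\chi|\ge c/2$. Since $|\chi|\le1$, we have $|\chi|\ge c/4$ with probability at least $c/4$.

For each of the other $N$ subjects, compute
$$
U_i=\sum_{|t-t'|\ge k}g(t,l_{it})\,g(t',l_{it'})\,\zeta_{it}\zeta_{it'} .
$$
Let $\rho=\mathbb E\operatorname{sign}(\theta+\varepsilon)\ge\theta/2$. Given $g$ and the factors, the $U_i$ are independent under $\mathbb P_1$. Windows at least $k$ apart are independent, so the conditional mean of $U_i$ is
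$$
\rho^2\sum_{|t-t'|\ge k}\chi_t\chi_{t'}\ge\rho^2(\chi^2T^2-2kT).
$$
Expand $U_i^2$ according to whether its four time indices take four, three or two distinct values. Its conditional expectation is at most
$$
\rho^4T^4+4\rho^2T^3+2T^2=O(\rho^4T^4),
$$
because $\theta^2T\ge1$. Under $\mathbb P_0$, given $g$, the $U_i$ are independent and centered, with second moment at most $2T^2$.

Reject when $N^{-1}\sum_iU_i\ge c^2\rho^2T^2/32$. By Chebyshev's inequality, the rejection probability tends to zero under $\mathbb P_0$. Under $\mathbb P_1$, it tends to one on the event $|\chi|\ge c/4$, since $k/T\to0$. ∎
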